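\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}
\renewcommand{\proofname}{\normalfont\bfseries Proof}

\begin{document}

\begin{center}
{\large\bf The Sharp Mesh-Independent Rate of the Balanced\\ Augmented Lagrangian Method for Optimal Transport}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

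{\small
\hrule\medskip
\noindent{\bf Abstract.} The balanced augmented Lagrangian method (ALM) of He and Yuan imposes no condition on the norm of the constraint matrix. We determine its convergence rate for optimal transport, where this norm is infinite and the method contains the Benamou--Brenier algorithm. The data are arbitrary probability measures on the $d$-dimensional torus, so there need not be a saddle point of finite energy. Let $D=d$ for the earth mover's distance and $D=d+1$ for dynamic quadratic transport. With the best penalty parameter, the worst-case ergodic error after $N$ iterations has the exact order $N^{-4/5}$ for $D=2$, $(\log N/N)^{2/3}$ for $D=3$, and $N^{-2/D}$ for $D\ge4$. The lower bound holds even if the parameter is tuned to the data. We also find the exact order for a parameter independent of $N$, and transfer the results to finite elements. For the earth mover's distance, relaxation, Halpern anchoring and restarts cannot improve the order. In contrast, an explicit pointwise parameter gives the rate $N^{-4/(D+3)}$, which is better than that of any scalar parameter when $D\ge3$.
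\medskip\hrule}

\section{Introduction}

The augmented Lagrangian method (ALM) of \cite{Hes69,Pow69} and its splitting versions are standard tools for the convex model
\begin{equation}\label{model0}
\min\{\theta(x)\mid Ax=b\}.
\end{equation}
He and Yuan \cite{HY21} proposed to move the matrix $A$ from the primal subproblem to the dual one. Their scheme reads
\begin{equation}\label{BALM}
\hbox{(Balanced ALM)}\quad
\left\{\begin{aligned}
x^{k+1}&=\arg\min_x\Bigl\{\theta(x)+\frac r2\Bigl\|x-x^k-\frac1rA^T\lambda^k\Bigr\|^2\Bigr\},\\
\lambda^{k+1}&=\lambda^k-\Bigl(\frac1rAA^T+\delta I\Bigr)^{-1}\bigl(A(2x^{k+1}-x^k)-b\bigr).
\end{aligned}\right.
\end{equation}
It converges for all $r,\delta>0$, and it is intended for problems in which the proximity operator of $\theta$ is cheap and $\|A^TA\|$ is large. Its ergodic error after $N$ iterations is $O(1/N)$. However, the constant in this estimate depends on the distance from the initial point to a saddle point. The estimate therefore does not say how fast the method is on a family of problems along which $\|A^TA\|\to\infty$.

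Such families arise whenever $A$ discretizes a differential operator. A prominent case is optimal transport, where $x$ is a flux, $-A$ is the divergence, and $\|A^TA\|$ is of order $h^{-2}$ on a mesh of size $h$. One iteration of \eqref{BALM} then consists of a pointwise projection and a Poisson-type equation with constant coefficients. For $\delta=0$ it is the algorithm ALG2 \cite{FG83}, as applied by Benamou and Brenier \cite{BB00} to quadratic transport and by Benamou and Carlier \cite{BC15} to the earth mover's distance. If the data contain point masses, optimal fluxes can be singular measures. The constant in the $O(1/N)$ estimate then blows up as $h\to0$.

Several results address this difficulty. Convergence of the Benamou--Brenier algorithm in function space was studied in \cite{Gui03} for regular positive densities, and proved in \cite{HMP20} for square-integrable densities. These works rest on the existence of a saddle point in a Hilbert space. Qualitative results for splitting methods without saddle points are given in \cite{RLY19}. The closest work is that of Jacobs, L\'eger, Li and Osher \cite{JLLO19}, who analyzed a primal-dual method with the same two subproblems. They obtained mesh-independent rates by comparing the iterates with a mollified solution. For the earth mover's distance in dimension $D$, this gives the error $N^{-2/(D+1)}$ up to logarithmic factors. Chizat \cite{Chi22} used the same comparison principle to obtain tight, dimension-dependent rates for gradient methods on spaces of measures. To our knowledge, no rate is known for the Benamou--Brenier algorithm with general measures, and no matching lower bound is known for either transport problem.

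Our purpose is to determine the exact rate for both problems. Let $D$ be the dimension of the domain of the flux, which includes time in the dynamic problem. Define the following functions.
\begin{equation}\label{table}
\begin{array}{llccc}
\toprule
&&D=2&D=3&D\ge4\\
\midrule
\hbox{rate with the best }r&R_*(N)&N^{-4/5}&(\log N/N)^{2/3}&N^{-2/D}\\[2pt]
\hbox{rate with $r$ independent of $N$}&R_0(N)&N^{-2/3}&N^{-1/2}\log N&N^{-1/(D-1)}\\[2pt]
\hbox{energy at accuracy }\eps&\cE(\eps)&\eps^{-1/2}&\eps^{-1}\log^2(1/\eps)&\eps^{2-D}\\
\bottomrule
\end{array}
\end{equation}
We prove that the worst-case ergodic error of the balanced ALM has exactly the orders $R_*(N)$ and $R_0(N)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Thus, with the best parameter, accuracy $\eps$ takes
\[
\Theta(\eps^{-5/4}),\qquad \Theta\bigl(\eps^{-3/2}\log(1/\eps)\bigr),\qquad \Theta(\eps^{-D/2})
\]
iterations for $D=2$, $D=3$ and $D\ge4$, respectively. This improves the exponent of \cite{JLLO19} in every dimension. It also shows that the balanced ALM has a rate independent of $\|A^TA\|$ for these problems, but that this rate is slower than $1/N$ and deteriorates with the dimension. Dynamic transport between planar images is the critical case $D=3$.

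The upper bound combines the contraction analysis of \cite{HY12,HY21} and the comparison principle of \cite{JLLO19} with a new estimate. We show that $\cE(\eps)$ is the exact worst-case order of the squared $L^2$ distance from the initial point to the $\eps$-optimal fluxes. Mollification puts each transport ray into a tube of constant width, which wastes energy. We use tubes whose width grows like the power $2/(D+1)$ of the distance to the endpoints. This exponent is familiar from self-similar solutions of transport with congestion; see \cite{CMP24}. For the lower bound we place an atom and a weak diffuse component side by side. The atom requires a small $r$, and the diffuse component requires a large one. Our lower bounds concern the ALM and not the transport problem itself. For instance, a non-Euclidean method solves discrete transport problems in $1/\eps$ iterations up to logarithmic factors \cite{JST19}.

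The paper is organized as follows. Section \ref{sec:model} states the model and the algorithm. Section \ref{sec:conv} proves the upper bounds, and Section \ref{sec:sharp} proves that they are sharp. Section \ref{sec:mesh} treats finite elements. Section \ref{sec:weight} shows that pointwise parameters improve the rate, and Section \ref{sec:general} considers relaxed and accelerated versions. Section \ref{sec:concl} concludes.

\section{Model and algorithm}\label{sec:model}

We work first in the continuum. The symbols $c,C$, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend only on $D$ unless stated otherwise. Throughout, $0<\eps\le\eps_0$ and $N\ge N_0$, where $\eps_0$ is small and $N_0$ is large in terms of $D$. We write $[a]$ for the unit mass at $a$.

\subsection{Model}

Let $\mu,\nu$ be probability measures on $\T^d=\R^d/\mathbb Z^d$. We treat two cases together.
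\begin{itemize}
\item[(W1)] \emph{Earth mover's distance.} Here $D=d\ge2$, and $\Omega=\T^d$ has points $z=\xi$. The set $K$ is the closed Euclidean unit ball, $b^-=\mu$ and $b^+=\nu$.
\item[(W2)] \emph{Dynamic quadratic transport.} Here $D=d+1\ge2$, and $\Omega=[0,1]\times\T^d$ has points $z=(t,\xi)$. We set $K=\{(g_t,g_\xi)\mid g_t+|g_\xi|^2/2\le0\}$, $b^-=[0]\otimes\mu$ and $b^+=[1]\otimes\nu$.
\end{itemize}
Put $b=b^+-b^-$ and $\sigma(y)=\sup_{g\in K}g\cdot y\ge0$. In (W1), $\sigma(y)=|y|$. In (W2), $\sigma(\varrho,j)=|j|^2/(2\varrho)$ for $\varrho>0$, $\sigma(0,0)=0$, and $\sigma=+\infty$ otherwise. The model is
\begin{equation}\label{model}
\inf_{x\in L^1(\Omega;\R^D)}\Bigl\{\theta(x):=\int_\Omega\sigma(x)\ \Big|\ \int_\Omega x\cdot\nabla\psi=\int\psi\,db\ \hbox{ for all Lipschitz }\psi\Bigr\}.
\end{equation}
It has the form \eqref{model0} with $A^T=\nabla$. By approximation, it suffices to test the constraint with smooth $\psi$. Let $W$ be the Wasserstein distance $W_1(\mu,\nu)$ in (W1), and $\frac12W_2(\mu,\nu)^2$ in (W2). We use two standard facts \cite{San15,Vil03}.
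\begin{itemize}
\item[(T1)] $W$ is the minimum of $\int\sigma(v)\,d\pi$ over probability measures $\pi$ on pairs $(a,v)\in\Omega\times\R^D$ such that $a$ has law $b^-$ and $a+v$ has law $b^+$. A minimizer has $|v|\le\sqrt D$. In (W2), the time component of $v$ is $1$.
\item[(T2)] There is a $C$-Lipschitz $\varphi^*$ with $\nabla\varphi^*\in K$ a.e.\ and $\int\varphi^*\,db=W$. In (W2) it is the Hopf--Lax evolution of a Kantorovich potential, and the first two properties hold on $[0,\infty)\times\T^d$.
\end{itemize}
We measure infeasibility in the Kantorovich--Rubinstein norm, and define
\begin{equation}\label{err}
\res(x)=\sup_{{\rm Lip}(\psi)\le1}\Bigl\{\int\psi\,db-\int_\Omega x\cdot\nabla\psi\Bigr\},\qquad \Err(x)=|\theta(x)-W|+\res(x).
\end{equation}
By (T2), every flux satisfies
\begin{equation}\label{weak}
\theta(x)\ge\int_\Omega x\cdot\nabla\varphi^*\ge W-C\res(x).
\end{equation}
We denote the inner product and norm of $L^2(\Omega)$ by $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The domain has volume one, and $\|\psi\|\le\|\nabla\psi\|$ for functions of mean zero.

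\subsection{Algorithm}

Let $x^0$ be the least-squares flux, that is, the gradient of the solution of $-\Delta\psi=b$, with Neumann conditions in (W2). It is feasible and belongs to $L^1$, but in general not to $L^2$. Near its pole, the Green function of a flat torus differs from the fundamental solution by a smooth function. After reflection in $t$ for (W2), this gives
\begin{equation}\label{green}
\|x^0-\Gamma*b^-+\Gamma*b^+\|_{L^\infty}\le C,\qquad \Gamma(z)=c_\Gamma\frac{z}{|z|^D}\mathbf 1_{\{|z|<1/4\}}.
\end{equation}
Here $1/c_\Gamma$ is the area of the unit sphere in (W1), and half of that area in (W2).

\algbox{{\bf Algorithm: the balanced ALM for \eqref{model}}

\smallskip
Let $r>0$, $\tau:=1/r$ and $0\le\delta\le\tau$. Start from $x^0$ and $\lambda^0=0$. With $q^k:=x^k+\tau\nabla\lambda^k$ and the pointwise projection $P_K$ onto $K$, set
\begin{equation}\label{xstep}
g^{k+1}=P_K(q^k/\tau),\qquad x^{k+1}=q^k-\tau g^{k+1}.
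\end{equation}
Then find $\lambda^{k+1}\in H^1(\Omega)$ of mean zero such that, for all $\psi\in H^1(\Omega)$,
\begin{equation}\label{lstep}
\tau\ip{\nabla(\lambda^{k+1}-\lambda^k)}{\nabla\psi}+\delta\ip{\lambda^{k+1}-\lambda^k}{\psi}=-\ip{2x^{k+1}-x^k-x^0}{\nabla\psi}.
\end{equation}
The output after $N$ iterations is $\bar x^N=\frac1N\sum_{k=1}^Nx^k$.}

\begin{remark}
By Moreau's identity and $Ax^0=b$, this is the scheme \eqref{BALM}. The condition $\delta\le1/r$ expresses the recommendation of \cite{HY21} to take $\delta$ small. We check in Section \ref{sec:contr} that the iterates are well defined.
\end{remark}

\begin{remark}
Let $\delta=0$, and let $P$ be the orthogonal projection of $L^2$ onto the gradients. Then \eqref{lstep} gives
\begin{equation}\label{DR}
q^{k+1}=x^{k+1}+P(q^k-2x^{k+1}+x^0).
\end{equation}
ALG2 with penalty $\tau$ chooses a potential $\phi$ such that $x^k+\tau(\nabla\phi-g^k)$ is feasible, and then applies \eqref{xstep} to $q^k=x^k+\tau\nabla\phi$. This also gives \eqref{DR}, and the zero initialization of ALG2 gives $q^0$ equal to the least-squares flux. Hence the two algorithms generate the same fluxes. See \cite{PPO14} for this Douglas--Rachford form of ALG2.
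\end{remark}

\section{Convergence analysis}\label{sec:conv}

We will use the following consequences of the definitions \eqref{table}, where $0<s\le1$ and $C_s$ depends on $s$ and $D$:
\begin{equation}\label{scaling}
s^{-1/2}\cE(\eps)\le\cE(s\eps)\le C_s\cE(\eps),\qquad \cE(R_*(N))\asymp N^2R_*(N)^2,\qquad \cE(R_0(N))\asymp NR_0(N).
\end{equation}

\subsection{Nearly optimal fluxes of small energy}

We first construct the fluxes that will replace a solution in the analysis.

\begin{theorem}\label{thm:energy}
For all $\mu,\nu$ and $\eps$, there is a feasible flux $m$ such that
\[
\theta(m)\le W+\eps\qquad\hbox{and}\qquad\|m-x^0\|^2\le C\cE(\eps).
\]
\end{theorem}

\begin{proof}
Fix a pair $(a,v)$ as in (T1), and put $a'=a+v$ and $\ell=|v|$. We construct a flux $m_{a,v}$, feasible for $[a']-[a]$, with
\begin{equation}\label{pair}
\theta(m_{a,v})\le\sigma(v)+C\eps,\qquad \|m_{a,v}-\Gamma(\cdot-a)+\Gamma(\cdot-a')\|^2\lesssim\cE(\eps).
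\end{equation}
Then $m=\int m_{a,v}\,d\pi$ has the required properties with $C\eps$ in place of $\eps$, by convexity and \eqref{green}. By \eqref{scaling}, this is enough.

The flux $f$ of a random curve $\gamma:[0,1]\to\Omega$ is defined by $\int f\cdot F=\E\int_0^1F(\gamma)\cdot\gamma'\,ds$ for continuous fields $F$. It is feasible for the law of $\gamma(1)$ minus the law of $\gamma(0)$. For our curves, $\gamma(s)$ has a density when $0<s<1$. Thus $f\in L^1$, and Jensen's inequality gives
\[
\theta(f)\le\E\int_0^1\sigma(\gamma')\,ds.
\]
We take $m_{a,v}$ to be the sum of the fluxes of three consecutive curves, and use the subadditivity of $\theta$.

\emph{Step 1: the two ends.} Let $B_\eps$ be the ball $\{|z|<\eps\}$ in (W1), and its half $\{t>0\}$ in (W2). Let $Z$ be uniform in $B_\eps$. The segment $s\mapsto sZ$ has the flux $f(z)=c_\Gamma z(|z|^{-D}-\eps^{-D})$ on $B_\eps$. In (W2) this flux has infinite cost, so we bend the segments towards the time direction $e_t$. Set
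\[
\Phi(z)=z\quad\hbox{in (W1)},\qquad \Phi(z)=z+\frac{|z|^{D+1}}{(2D+2)\eps^D}\,e_t\quad\hbox{in (W2)}.
\]
On $B_\eps$ we have $|\nabla\Phi-I|\le\frac12(|z|/\eps)^D$ and $|\Phi(z)-z|\le\frac16|z|(|z|/\eps)^D$. The curve $\Phi(sZ)$ has the flux $f^\Phi=\bigl((\nabla\Phi) f/\det\nabla\Phi\bigr)\circ\Phi^{-1}$ on $\Phi(B_\eps)$. Hence
\[
|f^\Phi(\Phi(z))-\Gamma(\Phi(z))|\lesssim(|z|/\eps)^D|z|^{1-D}\le\eps^{1-D}.
\]
The set $B_{\eps/2}\setminus\Phi(B_\eps)$ is empty in (W1). In (W2) it is contained in the cusp $\{0<t\le\eps^{-D}|\xi|^{D+1}\}$, and the integral of $|\Gamma|^2$ over it is at most $C\eps^{-D}\int_{|\xi|<\eps}|\xi|^{3-D}d\xi\lesssim\eps^{2-D}$. Therefore
\begin{equation}\label{ends}
\|f^\Phi-\Gamma\|^2\lesssim\eps^{2-D}+\int_{\eps/2}^1s^{1-D}ds\lesssim\cE(\eps).
\end{equation}

In (W1) the cost of this curve is at most $\eps$. In (W2), put $n=Z_t/|Z|$ and $y=(s|Z|/\eps)^D$. The velocity is $Z+\frac12y|Z|e_t$, and its $\sigma$-value is at most $\eps/(n+y)$. The variable $n$ is independent of $|Z|$ and has a bounded density on $[0,1/2]$. So the cost is at most $C\eps\,\E\int_0^1\log(2/y)\,ds\lesssim\eps$.

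Let $Z'$ be an independent copy of $Z$, and put $X=\Phi(Z)$ and $X'=\Phi(Z')$. These vectors have length at most $2\eps$ and density at most $C\eps^{-D}$. The first curve is $a+\Phi(sZ)$, from $a$ to $a+X$. The third is $a'-\Phi((1-s)Z')$, from $a'-X'$ to $a'$. Their fluxes are $f^\Phi(\cdot-a)$ and $f^\Phi(a'-\cdot)$. Since $\Gamma$ is odd, \eqref{ends} accounts for both $\Gamma$-terms in \eqref{pair}.

\emph{Step 2: the middle curve and its cost.} Define
\[
p=\frac2{D+1},\qquad J=\int_0^1(u+\eps)^{2p-2}du,\qquad \alpha=c_0\sqrt{\eps/J},\qquad \chi(u)=\alpha\bigl((u+\eps)^p-\eps^p\bigr).
\]
The integral $J$ has order $1$, $\log(1/\eps)$ and $\eps^{2p-1}$ for $D=2$, $D=3$ and $D\ge4$, respectively. In each case $J\gtrsim\eps^{2p-1}$, so we can fix $c_0$ such that $\alpha\eps^{p-1}\le1/(4\sqrt D)$. It follows that
\begin{equation}\label{profile}
0\le\chi'\le\frac1{4\sqrt D},\qquad \eps+\chi(u)\ge\alpha(u+\eps)^p,\qquad \alpha^2J\asymp\eps,\qquad\alpha^{1-D}J\asymp\cE(\eps).
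\end{equation}
Let $Y$ be uniform in the unit ball of $\R^D$ and independent of $X,X'$. The middle curve is
\begin{equation}\label{middle}
\gamma(s)=a+sv+(1-s)X-sX'+\chi\bigl(\ell\min\{s,1-s\}\bigr)Y.
\end{equation}
Its velocity is $v-X-X'\pm\ell\chi'Y$. If $\ell<16\eps$, which can only happen in (W1), its cost is $O(\eps)$. Otherwise the velocity lies in the ball of radius $\min\{\ell,1\}/2$ about $v$. In particular, time increases along the curve in (W2), so the curve stays in $\Omega$. On this ball, $\sigma$ has gradient $O(1)$ and Hessian $O(1/\ell)$. Since $\E Y=0$, Taylor's formula gives
\[
\E\int_0^1\sigma(\gamma')\,ds\le\sigma(v)+C\eps+C\int_0^{\ell/2}\chi'(u)^2du\le\sigma(v)+C\eps+C\alpha^2J.
\]
This proves the first inequality of \eqref{pair}.

\emph{Step 3: the energy of the middle curve.} We compute in $\R^D$, since the projection to $\Omega$ has bounded multiplicity on the support. Put $u=\ell s$ and $\omega(u)=\eps+\chi(\min\{u,\ell-u\})$. The point $\gamma(s)$ lies in the ball $Q_u$ of radius $2\omega(u)$ about $a+sv$. By independence of $X,X',Y$, its density is at most $C\omega(u)^{-D}$.

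If $\ell<16\eps$, the flux $f$ of $\gamma$ is $O(\eps^{1-D})$ and is supported in a ball of radius $O(\eps)$. Then $\|f\|^2\lesssim\eps^{2-D}\lesssim\cE(\eps)$. Otherwise
\[
|f|\lesssim\int_0^\ell\omega(u)^{-D}\mathbf 1_{Q_u}\,du.
\]
The function $\omega$ is $\frac14$-Lipschitz, so $Q_u$ meets $Q_{u'}$ only if $|u-u'|\le8\omega(u)$. We square, integrate, and bound the volume of $Q_u\cap Q_{u'}$ by $C\omega(u')^D$. With \eqref{profile} and $p(1-D)=2p-2$, we obtain
\[
\|f\|^2\lesssim\int_0^\ell\omega(u)^{1-D}du\lesssim\alpha^{1-D}J\lesssim\cE(\eps).
\]
Together with \eqref{ends}, this proves the second inequality of \eqref{pair}.
\end{proof}

\subsection{Contraction}\label{sec:contr}

We call $(m,\varphi)$ a \emph{comparison pair} if $m$ is feasible, $\theta(m)<\infty$, $m-x^0\in L^2$, and $\varphi$ is Lipschitz with $\nabla\varphi\in K$ a.e. We normalize $\varphi$ to have mean zero. The field $m-x^0$ is orthogonal to all gradients in $L^2$. Define the gap of the pair and an associated bound by
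\begin{equation}\label{M}
G=\theta(m)-\int\varphi\,db\ge0,\qquad M_k=\|m-x^0\|^2+2\tau^2\|\nabla\varphi\|^2+2k\tau G.
\end{equation}

Such pairs exist by Theorem \ref{thm:energy}, and this implies that the algorithm is well defined. Indeed, $0\in K$ gives $|P_Ky|^2\le y\cdot P_Ky\le\sigma(y)$. Since $P_K$ is nonexpansive,
\begin{equation}\label{gL2}
|g^{k+1}|^2\le2|q^k-m|^2/\tau^2+2\sigma(m)/\tau.
\end{equation}
By induction, $g^k$ and $x^k-x^0$ belong to $L^2$. Moreover, $x^k$ is normal to $K$ at $g^k$. Hence, pointwise for $k\ge1$,
\begin{equation}\label{normal}
0\le\sigma(x^k)=g^k\cdot x^k\le g^k\cdot(x^k-m)+\sigma(m).
\end{equation}
In particular, $\sigma(x^k)$ and $g^k\cdot m$ are integrable.

The next theorem adapts the contraction inequality of \cite{HY21} to comparison pairs.

\begin{theorem}\label{thm:contr}
Let $(m,\varphi)$ be a comparison pair, and let $E_k=\|q^k-m-\tau\nabla\varphi\|^2+\tau\delta\|\lambda^k-\varphi\|^2$. Then $E_k\le M_k$ for $k\ge0$, and
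\begin{align}
\|x^k-m\|^2+\tau^2\|g^k-\nabla\varphi\|^2&\le M_k\qquad(k\ge1),\label{ball}\\
\frac1N\sum_{k=1}^N\theta(x^k)&\le\frac1N\sum_{k=1}^N\int_\Omega g^k\cdot m+\frac{\|m-x^0\|^2}{2\tau N},\label{obj}\\
\res(\bar x^N)&\le\frac{3\sqrt{M_N}}N.\label{resb}
\end{align}
\end{theorem}

\begin{proof}
Put $e=x^{k+1}-m$, $\psi=\lambda^{k+1}-\varphi$, $\Delta q=q^k-q^{k+1}$ and $\Delta\lambda=\lambda^k-\lambda^{k+1}$. The steps \eqref{xstep} and \eqref{lstep} give
\[
\tau(g^{k+1}-\nabla\lambda^{k+1})=\Delta q,\qquad\ip e{\nabla\psi}=\ip{\Delta q}{\nabla\psi}+\delta\ip{\Delta\lambda}\psi.
\]
Consequently,
\begin{equation}\label{key}
\begin{aligned}
2\tau\ip{g^{k+1}-\nabla\varphi}{x^{k+1}-m}&=2\ip{\Delta q}{e+\tau\nabla\psi}+2\tau\delta\ip{\Delta\lambda}\psi\\
&=E_k-E_{k+1}-\|\Delta q\|^2-\tau\delta\|\Delta\lambda\|^2.
\end{aligned}
\end{equation}
On the other hand, \eqref{normal} gives
\begin{equation}\label{mono}
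\ip{g^k-\nabla\varphi}{x^k-m}=\Bigl(\theta(x^k)-\int_\Omega x^k\cdot\nabla\varphi\Bigr)-\int_\Omega g^k\cdot m+\int\varphi\,db\ge-G.
\end{equation}
Thus $E_{k+1}\le E_k+2\tau G$. Orthogonality and $\delta\le\tau$ give $E_0\le M_0$, so $E_k\le M_k$.

To obtain \eqref{ball}, expand the squared norm of
\[
q^{k-1}-m-\tau\nabla\varphi=(x^k-m)+\tau(g^k-\nabla\varphi)
\]
and use \eqref{mono}. To obtain \eqref{obj}, sum \eqref{key} for the comparison pair $(m,0)$. Finally, summing \eqref{lstep} gives
\[
N\ip{\bar x^N-x^0}{\nabla\psi}=-\ip{q^N-q^0}{\nabla\psi}-\delta\ip{\lambda^N}\psi\qquad(\psi\in H^1).
\]
If $\psi$ is $1$-Lipschitz with mean zero, the absolute value of the right-hand side is at most $\|q^N-q^0\|+\sqrt{\tau\delta}\,\|\lambda^N\|\le\sqrt2(\sqrt{E_N}+\sqrt{E_0})$. This proves \eqref{resb}.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{thm:upper}
For all probability measures $\mu,\nu$ and all $\eps$, the balanced ALM satisfies
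\begin{equation}\label{upper}
\Err(\bar x^N)\le C\Bigl(\eps+\frac\tau N+\frac{\cE(\eps)}{\tau N}\Bigr).
\end{equation}
In particular, $\Err(\bar x^N)\le C(r+1/r)R_0(N)$ for every $r>0$, and
\[
\Err(\bar x^N)\le CR_*(N)\qquad\hbox{for}\quad r=\frac1{NR_*(N)}.
\]
\end{theorem}

\begin{proof}
Take $m$ from Theorem \ref{thm:energy} and $\varphi=\varphi^*$, so that $G\le\eps$. By convexity, \eqref{obj} and $g^k\cdot m\le\sigma(m)$,
\[
\theta(\bar x^N)\le W+\eps+\frac{C\cE(\eps)}{\tau N}.
\]
By \eqref{resb} and the arithmetic-geometric mean inequality,
\[
\res(\bar x^N)\lesssim\frac{\sqrt{\cE(\eps)}+\tau+\sqrt{N\tau\eps}}N\lesssim\eps+\frac\tau N+\frac{\cE(\eps)}{\tau N}.
\]
With \eqref{weak}, these inequalities prove \eqref{upper}. The remaining assertions follow from \eqref{scaling} with $\eps=R_0(N)$ and $\eps=R_*(N)$.
\end{proof}

\begin{remark}
For fixed $r$, the averages $\bar x^N$ are bounded in $L^1$. In (W2), this follows by testing with $\psi=t$ and using $\int|j|\le(2\theta\int\varrho)^{1/2}$. By lower semicontinuity of the cost on measures, every weak-$*$ cluster point is an optimal flux. Thus the Benamou--Brenier algorithm converges in the ergodic sense without any assumption on $\mu$ and $\nu$.
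\end{remark}

\section{Sharpness of the convergence rate}\label{sec:sharp}

We now prove matching lower bounds for an explicit family of data.

\subsection{Model}\label{sec:hard}

Let $\kappa=1/20$. Let $\mu'$ be uniform on the slab $\{7/20\le\xi_1\le8/20\}$, and let $\nu'$ be its translate by $\kappa e_1$. This translation has the flux and cost
\[
\begin{array}{lll}
m'=\kappa e_1\int_0^1\mu'(\xi-s\kappa e_1)\,ds,&W'=\kappa&\hbox{in (W1)},\\[3pt]
m'=(1,\kappa e_1)\,\mu'(\xi-t\kappa e_1),&W'=\kappa^2/2&\hbox{in (W2)}.
\end{array}
\]
In both cases $\|m'\|\le21$. Fix $\ell_0\in(0,1/20]$ such that $21\sqrt{24\ell_0}\le W'/16$. For $0\le\eta\le1/2$, consider
\begin{equation}\label{hard}
\mu=(1-\eta)[0]+\eta\mu',\qquad\nu=(1-\eta)[\xi']+\eta\nu',
\end{equation}
where $\xi'=\ell_0e_1$ in (W1) and $\xi'=0$ in (W2). In $\Omega$, the atom travels from $0$ to $a'$, where $a'=\ell_0e_1$ in (W1) and $a'=e_t$ in (W2).

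Write $|z|$ for the distance to $0$ in $\Omega$, and put $T(\xi)=\frac14-|\xi_1-\frac12|$ for $0\le\xi_1\le1$. Define
\[
\begin{array}{lll}
\varphi_0=\frac12\min\{|z|,2\ell_0\}-\frac12\min\{|z-a'|,2\ell_0\},&\varphi_1=\max\{T,0\}&\hbox{in (W1)},\\[3pt]
\varphi_0=\frac12\min\{|z|-t,\ell_0^2\},&\varphi_1=\max\{\kappa T-\kappa^2t/2,0\}&\hbox{in (W2)}.
\end{array}
\]
Both functions are $1$-Lipschitz. The function $\varphi_0$ is constant where $\xi_1$ is at distance more than $3\ell_0$ from $0$, so $\|\nabla\varphi_0\|^2\le6\ell_0$. The function $\varphi_1$ vanishes outside $\{1/4\le\xi_1\le3/4\}$, and $\nabla\varphi_1\in K$.

Let $U=\{z\in\Omega\mid|z|<\ell_0^2\}$, and let $\vartheta(z)$ be the angle between $z$ and $a'$. In (W1), $\nabla\varphi_0$ is on $U$ the average of the unit vectors along $z$ and $a'-z$. These form an angle of at least $\vartheta$, so $|\nabla\varphi_0|\le\cos(\vartheta/2)$ there. In (W2), wherever $\nabla\varphi_0\ne0$,
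\[
\partial_t\varphi_0+\tfrac12|\nabla_\xi\varphi_0|^2=-\tfrac12(1-\cos\vartheta)+\tfrac18\sin^2\vartheta\le-\tfrac14(1-\cos\vartheta).
\]
Hence, in both cases, $\nabla\varphi_0\in K$ a.e., and for $z\in U$ the set $K$ contains the ball of radius $c\vartheta(z)^2$ about $\nabla\varphi_0(z)$. Since the two gradients have disjoint supports,
\begin{equation}\label{slack}
\sigma(y)-y\cdot\nabla(\varphi_0+\varphi_1)\ge c\,\mathbf 1_U\vartheta^2|y|\qquad\hbox{for all }y\in\R^D.
\end{equation}
Finally, $\int(\varphi_0+\varphi_1)\,db$ equals the cost of moving the atom and the slab separately. By duality, this plan and this potential are optimal:
\begin{equation}\label{Whard}
W=\int(\varphi_0+\varphi_1)\,db=(1-\eta)\sigma(a')+\eta W'.
\end{equation}

\subsection{Concentration of nearly optimal fluxes}

The next theorem shows that Theorem \ref{thm:energy} is sharp, even if the constraint is relaxed.

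\begin{theorem}\label{thm:conc}
For the data \eqref{hard}, every flux with $\Err(x)\le\eps$ satisfies $\|x-x^0\|^2\ge c\,\cE(\eps)$. The constant does not depend on $\eta$.
\end{theorem}

\begin{proof}
Integrating \eqref{slack} and using \eqref{Whard}, we get
\begin{equation}\label{hardy}
c\int_U\vartheta^2|x|\le\theta(x)-W+\res(x)\le\eps.
\end{equation}
Let $L\ge4$ be a constant to be chosen. For the dyadic numbers $s_j=2^{-j}$ in $[L\eps,\ell_0^2/2]$, define
\[
S_j=\{z\in\Omega\mid s_j<|z|<2s_j\},\qquad\eps_j=\int_{S_j}\vartheta^2|x|.
\]
By \eqref{hardy}, $\sum_j\eps_j\le C\eps$. The test function $\psi=\min\{\max\{|z|,s_j\},2s_j\}$ satisfies $\int\psi\,db=(1-\eta)s_j$. Therefore
\[
\int_{S_j}|x|\ge s_j/2-\eps\ge s_j/4.
\]
In particular $\eps_j>0$. Let $V_j=\{z\in S_j\mid\vartheta^2\le8\eps_j/s_j\}$. Markov's inequality and the volume of a cone give
\[
\int_{V_j}|x|\ge\frac{s_j}8,\qquad|V_j|\lesssim s_j^D(\eps_j/s_j)^{(D-1)/2}.
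\]
By \eqref{green}, $|x^0|\lesssim|z|^{1-D}$ on $U$. Hence $\int_{V_j}|x^0|\le CL^{-(D-1)/2}s_j$, and we fix $L$ so that this is at most $s_j/16$. The Cauchy--Schwarz inequality on each $V_j$ now yields
\[
\|x-x^0\|^2\ge\sum_j\frac{(s_j/16)^2}{|V_j|}\gtrsim\sum_js_j^{(3-D)/2}\eps_j^{-(D-1)/2}.
\]
For $D=2$, the largest shell contributes at least $c\eps^{-1/2}$. For $D\ge4$, the smallest shell contributes at least $c\eps^{2-D}$. For $D=3$, there are $n\asymp\log(1/\eps)$ shells, and
\[
\sum_j\eps_j^{-1}\ge n^2\Big/\sum_j\eps_j\gtrsim\eps^{-1}\log^2(1/\eps).\qedhere
\]
\end{proof}

We will use this theorem in the following form. For every $M\ge1$ there is $s(M)>0$ such that, for the data \eqref{hard},
\begin{equation}\label{trap}
\|x-x^0\|^2\le M\cE(\eps)\quad\Longrightarrow\quad\Err(x)\ge s(M)\,\eps.
\end{equation}
Indeed, if $s\le1$ and $\Err(x)\le s\eps$, then $\|x-x^0\|^2\ge cs^{-1/2}\cE(\eps)$ by \eqref{scaling}.

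\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Consider the balanced ALM for {\rm(W1)} or {\rm(W2)} with the data \eqref{hard}.
\begin{itemize}
\item[\rm(a)] Let $\eta=0$. For every $r>0$ there is $c_r>0$ such that, for all $N\ge N_0$, every convex combination $x$ of $x^1,\dots,x^N$ satisfies $\Err(x)\ge c_rR_0(N)$.
\item[\rm(b)] Let $\eta=R_*(N)$. Then, for all $r>0$ and all $\delta\in[0,1/r]$,
\[
\Err(\bar x^N)\ge cR_*(N).
\]
In {\rm(W2)}, the same bound holds for at least half of the iterates $x^1,\dots,x^N$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\eps=R_0(N)$, the flux $m$ of Theorem \ref{thm:energy}, and $\varphi=\varphi^*$. By \eqref{scaling}, $M_N\le C_r\cE(\eps)$, where $C_r$ depends on $r$ and $D$. By \eqref{ball}, every convex combination satisfies $\|x-x^0\|^2\le4M_N$. Now apply \eqref{trap}.

(b) Put $B=\sqrt{\cE(\eta)}$, so that $B\asymp N\eta$ and $B\ge1$. Apply Theorem \ref{thm:energy} to the two atoms alone, with accuracy $\eta W'/16$, and call the resulting flux $m_0$. We use the comparison pair
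\[
m=(1-\eta)m_0+\eta m',\qquad\varphi=\varphi_0.
\]
The least-squares flux is linear in $b$. By \eqref{green}, the one for $(\mu',\nu')$ is bounded in (W1) and is $O(1+|\log(t(1-t))|)$ in (W2), so it belongs to $L^2$. Hence $\|m-x^0\|^2\lesssim B^2$. Also $G\le2\eta W'$. It follows that
\begin{equation}\label{Mhard}
M_N\le C(B^2+\tau B)+12\ell_0\tau^2.
\end{equation}
Let $\Lambda\ge1$ be a large constant, which is fixed in the first of the following two cases.

\emph{Case 1: $\tau\ge\Lambda B$.} Here the multiplier grows too slowly to move the slab. By \eqref{ball} and \eqref{Mhard},
\[
\|g^k-\nabla\varphi_0\|^2\le12\ell_0+C/\Lambda\le24\ell_0\qquad(1\le k\le N)
\]
if $\Lambda$ is large. Since $\nabla\varphi_0=0$ on the support of $m'$, the choice of $\ell_0$ gives $\int g^k\cdot m'\le W'/16$. Moreover $\int g^k\cdot m_0\le\theta(m_0)\le\sigma(a')+\eta W'/16$, and $B^2/(\tau N)\lesssim\eta/\Lambda$. For large $\Lambda$, \eqref{obj} and \eqref{Whard} therefore imply
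\[
\theta(\bar x^N)\le\frac1N\sum_{k=1}^N\theta(x^k)\le(1-\eta)\sigma(a')+\frac{\eta W'}4=W-\frac34\eta W'.
\]
Thus $\Err(\bar x^N)\gtrsim\eta$. In (W2) we have $\sigma(a')=0$ and $W=\eta W'$. The nonnegative numbers $\theta(x^k)$ then have mean at most $W/4$, so at least half of them are at most $W/2$.

\emph{Case 2: $\tau<\Lambda B$.} Here the flux cannot concentrate enough along the path of the atom. By \eqref{ball} and \eqref{Mhard}, every convex combination $x$ of $x^1,\dots,x^N$ satisfies $\|x-x^0\|^2\le C\Lambda^2\cE(\eta)$. Hence $\Err(x)\gtrsim\eta$ by \eqref{trap}.
\end{proof}

\begin{remark}
The parameter in Theorem \ref{thm:upper} does not depend on the data, and the data in Theorem \ref{thm:lower}(b) do not depend on the parameters. Therefore
\[
\sup_{\mu,\nu}\ \inf_{r,\delta}\ \Err(\bar x^N)\ \asymp\ \inf_{r,\delta}\ \sup_{\mu,\nu}\ \Err(\bar x^N)\ \asymp\ R_*(N).
\]
In the worst case, tuning $r$ to the data gains at most a constant factor over $r=1/(NR_*(N))$.
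\end{remark}

\section{Finite element versions}\label{sec:mesh}

Consider a shape-regular family of simplicial meshes of $\Omega$ with size $h$. Let the fluxes be piecewise constant, and let the multipliers and test functions be continuous and piecewise affine. Denote cell averaging by $\Pi_h$, and run \eqref{xstep}--\eqref{lstep} from $x_h^0=\Pi_hx^0$. In $L^2$-orthonormal bases, this is the finite-dimensional scheme \eqref{BALM}. Define $\res_h$ and $\Err_h$ by \eqref{err} with the discrete test functions, keeping the exact value $W$. In this section the constants may also depend on the shape regularity.

\begin{theorem}
The estimate \eqref{upper} holds for $\Err_h(\bar x_h^N)$ on every mesh with $h\le\eps^2$. Moreover, for fixed data, parameters and $N$,
\[
\liminf_{h\to0}\Err_h(\bar x_h^N)\ge\Err(\bar x^N).
\]
Hence the orders $R_*(N)$ and $R_0(N)$ hold uniformly on all sufficiently fine meshes, and no better orders do.
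\end{theorem}

\begin{proof}
Let $m$ be given by Theorem \ref{thm:energy}, and put $m_h=\Pi_hm$. Discrete gradients are piecewise constant, so $m_h$ is feasible on the mesh. By Jensen's inequality, $\sigma(m_h)\le\Pi_h\sigma(m)$ and $\|m_h-x_h^0\|\le\|m-x^0\|$.

Next, mollify $\varphi^*$ at scale $\eps$, using a one-sided kernel in $t$ for (W2). The result has its gradient in $K$, is within $C\eps$ of $\varphi^*$, and has Hessian $O(1/\eps)$. Nodal interpolation changes its values and its gradient by $O(h/\eps)=O(\eps)$. Divide the interpolant by $1+C\eps$ in (W1), or subtract $C\eps t$ from it in (W2). This gives a discrete $C$-Lipschitz $\varphi_h$ with $\nabla\varphi_h\in K$ and $\int\varphi_h\,db\ge W-C\eps$. The pair $(m_h,\varphi_h)$ has gap $O(\eps)$, and \eqref{weak} holds on the mesh with an additional term $-C\eps$. The proofs of Theorems \ref{thm:contr} and \ref{thm:upper} now give the first assertion.

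For the second, we show by induction that $x_h^k-x_h^0\to x^k-x^0$ in $L^2$ and $\lambda_h^k\to\lambda^k$ in $H^1$. Suppose this holds for $k$. Then $g_h^{k+1}\to g^{k+1}$ in measure. By \eqref{gL2}, the functions $|g_h^{k+1}|^2$ are dominated by a family that converges in $L^1$, so the convergence holds in $L^2$. The step \eqref{xstep} and C\'ea's lemma for \eqref{lstep} complete the induction.

Thus $\bar x_h^N\to\bar x^N$ in $L^1$. Interpolating smooth test functions gives $\liminf\res_h(\bar x_h^N)\ge\res(\bar x^N)$. By \eqref{normal} and the same domination argument, $\sigma(x_h^k)=g_h^k\cdot x_h^k\to\sigma(x^k)$ in $L^1$. Moreover,
\[
0\le\sigma(\bar x_h^N)\le\frac1N\sum_{k=1}^N\sigma(x_h^k).
\]
The function $\sigma$ is continuous on its domain, except at the origin in (W2). In that model, all $x^k$ with $1\le k\le N$ vanish wherever $\bar x^N$ does. Hence $\sigma(\bar x_h^N)\to\sigma(\bar x^N)$ in measure, and therefore in $L^1$. This proves the second assertion.
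\end{proof}

\section{A splitting version with pointwise parameters}\label{sec:weight}

The splitting version of the balanced ALM in \cite[Section 4]{HY21} allows a different parameter $r_i$ for each block. In \eqref{model}, every point of $\Omega$ is a block. We show that this freedom changes the order of convergence.

\subsection{Algorithm}

Define the weight
\[
w(z)=1+\int|z-z'|^{1-D}\,d(b^++b^-)(z').
\]
It is obtained from the data by one convolution, and $\int_\Omega w\le C$. Fluxes now belong to $L^2(w^{-1}dz)$, whose norm we denote by $\|\cdot\|_{1/w}$. Multipliers belong to the completion of the Lipschitz functions of mean zero in the norm $(\int w|\nabla\lambda|^2)^{1/2}$. The proof below provides a feasible flux in $L^2(w^{-1}dz)$, so $b(\psi)=\int\psi\,db$ extends continuously to this space.

\algbox{{\bf Algorithm: the balanced ALM with $r(z)=1/(\tau w(z))$ and $\delta=0$}

\smallskip
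Start from $x^0=0$ and $\lambda^0=0$. With $q^k:=x^k+\tau w\nabla\lambda^k$, compute
\begin{equation}\label{weighted}
\left\{\begin{aligned}
&x^{k+1}=q^k-\tau w\,P_K\bigl(q^k/(\tau w)\bigr),\\
&\tau\int_\Omega w\nabla(\lambda^{k+1}-\lambda^k)\cdot\nabla\psi=b(\psi)-\int_\Omega(2x^{k+1}-x^k)\cdot\nabla\psi\quad\hbox{for all }\psi.
\end{aligned}\right.
\end{equation}}

\begin{remark}
The elliptic operator in \eqref{weighted} has variable coefficients, but it is the same in every iteration. On a mesh it needs to be factorized only once.
\end{remark}

\subsection{Convergence rate}

\begin{theorem}
For all $\mu,\nu$, the scheme \eqref{weighted} with $\tau=N^{(D-1)/(D+3)}$ satisfies
\[
\Err(\bar x^N)\le CN^{-4/(D+3)}.
\]
\end{theorem}

\begin{proof}
For each pair $(a,v)$ of an optimal plan with $v\ne0$, use the curve \eqref{middle} with $X=X'=0$ and $\chi(u)=\sqrt\eps\,u/(4\sqrt D)$. As in Step 2 of Theorem \ref{thm:energy}, its cost is at most $\sigma(v)+C\eps$.

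On the first half of the curve, the point with parameter $u=\ell s$ has density at most $C(\sqrt\eps\,u)^{-D}$. In $\R^D$, this density vanishes at $z$ unless $\bigl|u-|z-a|\bigr|\le\sqrt\eps\,u/4$. The second half is symmetric. Integrating over $u$ and projecting to $\Omega$, we get
\[
|m_{a,v}(z)|\lesssim\eps^{-(D-1)/2}\bigl(|z-a|^{1-D}+|z-a-v|^{1-D}\bigr).
\]
The feasible flux $m=\int m_{a,v}\,d\pi$ thus satisfies $\theta(m)\le W+C\eps$, $\int|m|\le C$ and $|m|\lesssim\eps^{-(D-1)/2}w$. In particular,
\[
\|m\|_{1/w}^2\lesssim\eps^{-(D-1)/2}.
\]

Put $g^{k+1}=P_K(q^k/(\tau w))$ and $E_k=\|q^k-m-\tau w\nabla\varphi\|_{1/w}^2$. The computation \eqref{key} gives
\[
2\tau\int_\Omega(g^{k+1}-\nabla\varphi)\cdot(x^{k+1}-m)\le E_k-E_{k+1},
\]
and \eqref{mono} is unchanged. Taking $\varphi=0$ and then $\varphi=\varphi^*$, we obtain
\[
\theta(\bar x^N)\le\theta(m)+\frac{\|m\|_{1/w}^2}{2\tau N},\qquad\|q^N\|_{1/w}^2\lesssim\|m\|_{1/w}^2+\tau^2+N\tau\eps.
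\]
Summing the second line of \eqref{weighted} gives $N\bigl(b(\psi)-\int\bar x^N\cdot\nabla\psi\bigr)=\int q^N\cdot\nabla\psi$. Hence $\res(\bar x^N)\lesssim\|q^N\|_{1/w}/N$. With \eqref{weak}, this proves \eqref{upper} with $\eps^{-(D-1)/2}$ in place of $\cE(\eps)$. Take $\eps=N^{-4/(D+3)}$.
\end{proof}

This rate removes the logarithm for $D=3$ and improves the exponent for all $D\ge4$. For dynamic transport in three space dimensions it is $N^{-4/7}$, whereas no scalar parameter gives better than $N^{-1/2}$.

\section{Relaxed and accelerated versions}\label{sec:general}

We return to a scalar parameter and take $\delta=0$. Define
\[
x(q)=q-\tau P_K(q/\tau),\qquad\mathcal Rq=x^0+(I-2P)\bigl(2x(q)-q-x^0\bigr),
\]
where $x^0$ is again the least-squares flux. Then \eqref{DR} reads $q^{k+1}=\frac12(q^k+\mathcal Rq^k)$. More generally, consider any scheme with
\begin{equation}\label{mann}
q^0=x^0,\qquad x^{k+1}=x(q^k),\qquad q^{k+1}\in{\rm conv}\{q^j,\mathcal Rq^j\mid0\le j\le k\}.
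\end{equation}
The coefficients may be chosen adaptively. This class contains the relaxed method of \cite[Section 6]{HY21}, the Peaceman--Rachford method, Halpern anchoring and restarts from averages. When a saddle point exists, Halpern anchoring is known to improve the residual rate of related splitting methods; see, e.g., \cite{CSYZZ26}.

\begin{theorem}
Theorem \ref{thm:lower}{\rm(a)} holds for every scheme \eqref{mann}. In {\rm(W1)}, for every $N\ge N_0$ and $r>0$ there are also data with the following property. For every scheme \eqref{mann}, every convex combination $x$ of $x^1,\dots,x^N$ and its feasible projection $x-P(x-x^0)$ have error at least $cR_*(N)$.
\end{theorem}

\begin{proof}
Let $(m,\varphi)$ be a comparison pair, and put $\hat q=m+\tau\nabla\varphi$ and $g=P_K(q/\tau)$. The map $I-2P$ is an isometry, and $\hat q-x^0=(I-2P)(m-\tau\nabla\varphi-x^0)$. By the argument for \eqref{mono},
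\[
\|\mathcal Rq-\hat q\|^2=\|q-\hat q\|^2-4\tau\ip{g-\nabla\varphi}{x(q)-m}\le\|q-\hat q\|^2+4\tau G.
\]
By convexity and induction, $\|q^k-\hat q\|^2\le M_{2k}$. Thus \eqref{ball} holds with $M_{2k}$ in place of $M_k$, and the proof of Theorem \ref{thm:lower}(a) applies.

Now consider (W1), and let $\eta=R_*(N)$. If $\tau\le(2N+1)\eta$, use the data \eqref{hard} and argue as in Case 2 of Theorem \ref{thm:lower}(b). This also covers the projection, which does not increase the distance to $x^0$.

If $\tau>(2N+1)\eta$, use \eqref{hard} with $\xi'=0$. The atoms cancel, so $W=\eta\kappa$ and $x^0=\eta(m'-\kappa e_1)$. This is a gradient with $|x^0|\le\eta$. For $q=sx^0$ with $1\le s\le2N+1$, we have $x(q)=0$ and $\mathcal Rq=(s+2)x^0$. By induction, $x^1=\dots=x^N=0$. The zero flux has error at least $W$, and its projection is $x^0$. Since $m'$ is supported in a set of volume $1/10$, we have $\theta(x^0)\ge\frac95W$. Both errors are therefore at least $c\eta$.
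\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the worst-case ergodic rate of the balanced ALM, and thus of the Benamou--Brenier algorithm, for transport between arbitrary probability measures on a torus. The rate is uniform under mesh refinement. Its order is governed by the energy of nearly optimal fluxes and changes form in dimension $D=3$. The choice $r=1/(NR_*(N))$ is optimal up to a constant among scalar parameters, and pointwise parameters give a better order for $D\ge3$. Our lower bounds assume that $r$ stays constant during the iteration, and our upper bounds concern averaged iterates. The best rate for a varying scalar parameter, and a matching upper bound for the last iterate, remain open.

\end{document}
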